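# Which Solution Does the MM Algorithm Find? A Lower Bound for the Generalized Heron Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi and Lange solve the generalized Heron problem by a majorization-minimization (MM) algorithm and observe that, when there are many solutions, different starting points lead to different ones. We show that predicting the selected solution is PSPACE-hard when the dimension is part of the input and the data, including the smoothing constant, are written in binary. This holds for two halfspaces and a constraint polytope in the unit ball, even if one only has to tell apart two outcomes 1/30 apart. Two target sets are necessary unless P = PSPACE. With one polyhedral target the algorithm reduces to alternating projections, and we approximate its limit within δ in time polynomial in the input length and 1/δ. When δ may be exponentially small, even that case is PSPACE-complete.

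## 1. Introduction.

The generalized Heron problem of Mordukhovich, Nam, and Salinas [17] involves closed convex sets $C_1,\dots,C_k$ and $S$ in $\mathbb R^d$. With positive weights $\gamma_i$, it reads

$$\text{minimize } D(x)=\sum_{i=1}^k\gamma_i\,d(x,C_i)\quad\text{subject to } x\in S.$$

Chi and Lange [8] replace $D$ by $D_\epsilon(x)=\sum_i\gamma_i\sqrt{d(x,C_i)^2+\epsilon}$ and derive the MM algorithm

$$x_{m+1}=P_S\Big[\frac{\sum_i w_iP_{C_i}(x_m)}{\sum_i w_i}\Big],\qquad w_i=\frac{\gamma_i}{\sqrt{d(x_m,C_i)^2+\epsilon}},\tag{1}$$

where $P$ denotes Euclidean projection. Under strict convexity their theory identifies the limit as the unique minimizer. In their example of three collinear disks, the solutions fill a segment and the limit depends on $x_0$.

One would like to complete the theory with a rule that names the limit. There is a classical model for such a rule, since alternating projections between two subspaces converge to the common point nearest the start. For fixed $\epsilon>0$ the limit $x_\infty$ of (1) does exist, by the argument that Beck and Sabach [4] use for Weiszfeld's algorithm. Our purpose is to show that no efficiently computable rule describes it, even roughly, unless P = PSPACE.

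An instance of the *prediction problem* consists of:

- a polytope $S$ in the unit ball and nonempty polyhedra $C_1,\dots,C_k$, all given by linear inequalities;
- positive weights $\gamma_i$, a constant $\epsilon>0$, and a point $x_0\in S$;
- a designated coordinate and two numbers $\alpha$ and $\delta>0$.

All data are rational and written in binary. The designated coordinate of $x_\infty$ is promised to be at most $\alpha$ or at least $\alpha+\delta$, and we must decide which.

**Theorem 1.1.**

(a) *For $k=1$ the prediction problem is PSPACE-complete. It is hard already when $C_1$ is a halfspace disjoint from $S$.*

(b) *For $k=1$ it can be solved in time polynomial in the input length and $1/\delta$.*

(c) *For $k=2$ it is PSPACE-hard with $\delta=1/30$, even when $C_1$ and $C_2$ are halfspaces with weights $1$ and $81$.*

In (c) the constant $\epsilon$ is exponentially small. The same hardness holds for $\epsilon=0$ with two polyhedra disjoint from $S$.

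The closest earlier results concern other algorithms. It is PSPACE-hard to predict the output of the Lemke–Howson algorithm [12], of the simplex method with Dantzig's rule [11] (see also [1]), and of the $k$-means method [20]. Chatziafratis, Roughgarden, and Wang [7] prove a similar result for online gradient descent on soft-margin support vector machines. All of these algorithms make discontinuous decisions. In contrast, the map (1) is continuous and never increases the distance to any minimizer. For $k=1$ it is nonexpansive, so a signal that has faded can never be restored. We know of no earlier hardness theorem for the limit of (1) or of alternating projections between convex sets.

Our way around this obstacle is to compute with maps that are almost isometries, which Barrington's theorem [3] makes possible. The computation leaves an exponentially faint answer. With a second target set, the near singularity of the weights in (1) magnifies that answer to constant size.

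We first collect the facts we need about MM iterates and about complexity. We then build a polytope that performs the computation and examine a three-dimensional example that displays the answer. The proof of Theorem 1.1 comes last.

## 2. The MM Iterates.

Let $f$ be a continuous convex function on a closed convex subset $S$ of the unit ball, with minimum $f^*$ and set of minimizers $X^*$. Call $x_0,x_1,\ldots\in S$ a *descent sequence* with steps $t_m>0$ if $\sum_m t_m=\infty$ and

$$2t_m[f(x_{m+1})-f(y)]\le\|x_m-y\|^2-\|x_{m+1}-y\|^2\qquad\text{for all }y\in S.\tag{2}$$

Suppose that $x_{m+1}$ minimizes over $S$ a majorizer of $f$ of the form

$$g(y)=f(x_m)+\langle\nabla f(x_m),y-x_m\rangle+\frac{\|y-x_m\|^2}{2t_m}.$$

Then (2) holds, because

$$f(x_{m+1})\le g(x_{m+1})\le g(y)-\frac{\|y-x_{m+1}\|^2}{2t_m}\quad\text{and}\quad g(y)\le f(y)+\frac{\|y-x_m\|^2}{2t_m}.$$

The surrogate of [8] has this form, with $f=D_\epsilon$ and $t_m=1/\sum_iw_i\ge\sqrt\epsilon/\sum_i\gamma_i$. Thus (1) generates a descent sequence and can be rewritten as

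$$x_{m+1}=P_S[x_m-t_m\nabla D_\epsilon(x_m)].\tag{3}$$

The following consequences of (2) are standard.

**Proposition 2.1.** *Along a descent sequence $f$ is nonincreasing, and $\sum_m t_m[f(x_{m+1})-f^*]\le2$. The sequence converges to a point $x_\infty\in X^*$, and $\|x_\infty-x_m\|\le2d(x_m,X^*)$ for every $m$.*

*Proof.* Taking $y=x_m$ in (2) gives monotonicity. Taking $y\in X^*$ and summing gives the bound on the series, so $f(x_m)\to f^*$. It also shows that $\|x_m-y\|$ is nonincreasing. Every cluster point lies in $X^*$ and is therefore the limit. Finally, $\|x_\infty-y\|\le\|x_m-y\|$ for the point $y\in X^*$ nearest to $x_m$. ∎

## 3. Background on Complexity and Polyhedra.

Deciding the truth of a quantified Boolean formula $\varphi$ is the standard PSPACE-complete problem. Throughout, $\chi=1$ if $\varphi$ is true and $\chi=0$ otherwise. We rely on three known results.

**Permutation products** (Barrington [3], Cai and Furst [6]). *From $\varphi$ one can construct in polynomial time a Boolean circuit that maps each integer $0\le j<2^{n_0}$ to a permutation $\pi_j$ of $\{1,\dots,5\}$, such that $\pi_{2^{n_0}-1}\cdots\pi_0$ is the cycle $(1\,2\,3\,4\,5)$ if $\chi=1$ and the identity if $\chi=0$.*

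To obtain this form, expand the quantifiers into a complete binary tree of AND and OR gates. Barrington's recursion represents each gate by a commutator of four words belonging to its children, and a negation alters a single letter. The $j$th letter is found by walking down the tree along the base-4 digits of $j$.

**Hoffman's bound** ([13]; see [21, Chapter 10] for the size of the constant). *For a rational matrix $A$ one can compute in polynomial time an integer $K$ such that $d(y,\{x:Ax\le b\})\le K\|(Ay-b)_+\|$ for all $y$ and all $b$ for which the set is nonempty.*

**Quadratic programming** [16]. *Rational convex quadratic programs can be solved exactly in polynomial time.* In particular, each projection in (1) is easy to compute.

## 4. A Polytope That Computes.

In this section we fix a rational tolerance $0<\eta<1$. The goal is a polytope on which the projected gradient method for a linear function evaluates $\varphi$.

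### 4.1. Permutations by Projection.

Projections onto a slowly turning line rotate a vector with little loss of length. This old device also drives the counterexamples on products of projections in [15]. We need exponentially many directions, and we obtain them by intersecting polynomially many hyperplanes.

**Proposition 4.1.** *From $\varphi$ one can construct in polynomial time rational vectors $a_1,\dots,a_q$ of length at most $1$ and a Boolean circuit that maps each $0\le j<2^n$ to a set $I(j)\subset\{1,\dots,q\}$, with the following property. If $V_j=\{y:\langle a_i,y\rangle=0\text{ for all }i\in I(j)\}$, then the second coordinate of*

$$y^*=P_{V_{2^n-1}}\cdots P_{V_0}\,e_1$$

*lies within $\eta$ of $\chi$.*

*Proof.* We work first in $\mathbb R^6$. Let $N$ be a power of two. For $a\ne b$, the *move* $a\to b$ consists of the successive projections onto the hyperplanes with normals

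$$i\,e_a-(N-i)\,e_b,\qquad i=1,\dots,N.$$

It fixes $e_l$ for $l\ne a,b$. The $i$th hyperplane meets the plane of $e_a$ and $e_b$ in the line through $(N-i)e_a+ie_b$, and consecutive lines make an angle of at most $2/N$. Hence the move sends $e_a$ to $\varrho e_b$, where $1\ge\varrho\ge(1-2/N^2)^N\ge1-2/N$.

Up to such factors, the moves $a\to6$, $b\to a$, $6\to b$ act on $e_1,\dots,e_5$ as the transposition $(a\,b)$. Each $\pi_j$ is a product of at most four transpositions. After padding with trivial moves, whose normals are zero, it takes 16 moves.

We obtain $2^n=16N2^{n_0}$ integer normals $g_j$, each computable from $j$ in polynomial time. The projections onto the subspaces $g_j^\perp$ together send $e_1$ to a multiple of $e_{1+\chi}$, with a factor between $1-32\cdot2^{n_0}/N$ and $1$. Choose $N$ so that the loss is at most $\eta/2$.

Now list the vectors $\pm2^le_a$ with $1\le2^l\le N$ as $f_1,\dots,f_\nu$. Binary expansion gives $g_j=\sum_{i\in A_j}f_i$ for an easily computed set $A_j$. For a small rational $\mu>0$, let $V_j$ consist of the pairs $(p,\xi)\in\mathbb R^6\times\mathbb R^\nu$ with

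$$\xi_i=\mu\langle f_i,p\rangle\quad(i\in A_j),\qquad \xi_i=0\quad(i\notin A_j),\qquad\sum_i\xi_i=0.$$

These equations come from a fixed list of $q=2\nu+1$ equations, which we scale so that their normals have length at most 1.

The subspace $V_j$ is the graph over $g_j^\perp$ of a linear map of norm at most $\mu\nu N$. Write $P$ and $P'$ for the projections onto $V_j$ and $g_j^\perp\times\{0\}$. The identity $P-P'=(I-P')P-P'(I-P)$ gives $\|P-P'\|\le2\mu\nu N$. The two products of $2^n$ projections therefore differ by at most $2^{n+1}\mu\nu N$. Choose $\mu$ to make this $\eta/2$. ∎

### 4.2. A Schedule of Switches.

A *rectifier program* is a list $F=(F_1,\dots,F_\ell)$ of functions of a real variable $s$, defined by

$$F_l(s)=\max\{0,\;L_l(s,F_1(s),\dots,F_{l-1}(s))\},$$

where each $L_l$ is affine with integer coefficients. Think of $s$ as a clock and of $[6j,6j+6)$ as the $j$th phase. The next construction uses repeated folding, as in Ben-Tal and Nemirovski [5].

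**Proposition 4.2.** *One can construct in polynomial time a rectifier program with designated entries $F^{(1)},\dots,F^{(q)}$ such that, for $0\le j<2^n$:*

- *if $i\in I(j)$, then $F^{(i)}=0$ on $[6j+2,6j+4]$;*
- *if $i\notin I(j)$, then $F^{(i)}\ge2$ on $[6j,6j+6]$.*

*In addition, every $F^{(i)}(s)$ is at least $2$ for $s=0$ and for $s\ge6\cdot2^n$.*

*Proof.* Apply to $s$ the folds $t\mapsto a-|t-a|$ for $a=3\cdot2^n,3\cdot2^{n-1},\dots,3$. The result $H(s)$ equals the distance from $s$ to $6\mathbb Z$ on $[0,6\cdot2^n]$ and is negative beyond that interval.

Next start from $t=s$. For $l=n-1,\dots,0$, set

$$\beta_l=(t-6\cdot2^l)_+-(t-6\cdot2^l-1)_+$$

and replace $t$ by $t-6\cdot2^l\beta_l$. If $s\in[6j+1,6j+5]$, the $\beta_l$ are the binary digits of $j$.

Feed these numbers to the circuit for $I(j)$, using $(a+b-1)_+$ for AND and $(1-a)_+$ for NOT. On that interval the $i$th output $B_i(s)$ is the indicator of $i\in I(j)$. The functions $F^{(i)}=2(2-H)_++2(1-B_i)_+$ have the required properties. ∎

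To make the program convex, we relax its equations. Call $z\in\mathbb R^\ell$ *admissible* for $s$ if

$$z_l\ge0\quad\text{and}\quad z_l\ge L_l(s,z_1,\dots,z_{l-1})\qquad\text{for all }l.$$

Encoding a circuit in an optimization problem is a familiar technique [9, 10]. In our setting it takes the following form. Let the integer $W$ bound the absolute values of all coefficients, and put $p_l=(2W+1)^{\ell-l}$. Then

$$\langle p,z-F(s)\rangle\ge\|z-F(s)\|\qquad\text{whenever $z$ is admissible for $s$.}\tag{4}$$

Indeed, the differences $\Delta_l=z_l-F_l(s)$ satisfy $\Delta_l\ge-W\sum_{i<l}|\Delta_i|$, and hence $\Delta_l\ge|\Delta_l|-2W\sum_{i<l}|\Delta_i|$. Multiply by $p_l$, sum, and use $p_i-2W\sum_{l>i}p_l=1$.

### 4.3. The Polytope.

The designated entries $z^{(i)}$ of $z$ will control the widths of the slabs in

$$Y(z)=\{y:|\langle a_i,y\rangle|\le z^{(i)}\text{ for all }i\}.$$

As the clock advances, the slabs close and open. They push $y$ along in the manner of Moreau's sweeping process [18].

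**Proposition 4.3.** *From $\varphi$ one can construct in polynomial time a rational polytope $Q$, a rational point $u_0\in Q$, an integer vector $c$, an integer $T$, and a coordinate $u^{\rm out}$ with $|u^{\rm out}|\le1$ on $Q$, such that the following holds. For any steps $0<t_m\le1/3$, the iterates*

$$u_{m+1}=P_Q(u_m-t_mc)$$

*satisfy $|u_m^{\rm out}-\chi|\le\eta$ whenever $t_0+\dots+t_{m-1}\ge T$.*

*Proof.* By induction $F_l$ has Lipschitz constant at most $(W+1)^l$. Together with Hoffman's bound, this lets us compute an integer $K\ge1$ such that $F$ is $K$-Lipschitz and

$$|d(y,Y(z))-d(y,Y(z'))|\le K\|z-z'\|\qquad\text{for all $y$ and all }z,z'\ge0.\tag{5}$$

Put $A=7K^3$, $B=AK\sum_lp_l$, and $\Lambda=8(K^4+4B)$. Let $Q'$ be the polyhedron of points $u=(\Lambda s,z,y)$ such that

$$0\le s\le6\cdot2^n+1,\qquad z\text{ is admissible for }s,\qquad y\in Y(z).$$

Take $c=(-\Lambda,Ap,0)$, $u_0=(0,F(0),e_1)$, and $u^{\rm out}=y_2$.

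Consider one step of size $t\le1/3$ from a point $u=(\Lambda s,F(s),y)\in Q'$. The projection $(\Lambda s',z',y')$ of $u-tc$ onto $Q'$ minimizes

$$\Phi=\frac{\Lambda^2(s'-s-t)^2+\|z'-F(s)\|^2+\|y'-y\|^2}{2t}+A\langle p,z'-F(s)\rangle.$$

*The clock advances.* Write $\Delta=s'-s$. By (4),

$$\Phi\ge\frac{\Lambda^2(\Delta-t)^2}{2t}-B|\Delta|.$$

Staying at $u$ gives the value $\Lambda^2t/2$. Hence $\Delta^2/(2t)-\Delta\le|\Delta|/2$, which forces $0\le\Delta\le3t\le1$.

If $s\le6\cdot2^n$, another competitor has clock $s+t$, second block $F(s+t)$, and third block the projection of $y$ onto $Y(F(s+t))$. By (5) its value is at most $(K^4+B)t$. Therefore $\Lambda^2(\Delta-t)^2\le2(K^4+4B)t^2$, and $\Delta\ge t/2$.

*The program is evaluated exactly.* Let $e=\|z'-F(s')\|$. We know that $\|F(s')-F(s)\|\le3Kt$ and $d(y,Y(F(s')))\le3K^2t$. The inequality $b^2\ge a^2-2a|b-a|$, valid for $a\ge0$, gives

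$$\|z'-F(s)\|^2\ge\|F(s')-F(s)\|^2-6Kte,$$

$$\|y'-y\|^2\ge d(y,Y(z'))^2\ge d(y,Y(F(s')))^2-6K^3te.$$

Keep $s'$, but replace $z'$ by $F(s')$ and $y'$ by the projection of $y$ onto $Y(F(s'))$. By (4) this lowers $\Phi$ by at least $(A-3K-3K^3)e$. Hence $e=0$, and

$$z'=F(s'),\qquad y'=P_{Y(F(s'))}(y).$$

By induction this description applies to every step.

*The slabs apply the projections.* Every $Y(z)$ contains the origin, so $\|y\|\le1$ throughout. When $s'$ lies in phase $j$, the constraints with $i\notin I(j)$ are therefore inactive at $y'$. Thus $y'-y\in V_j^\perp$, and $P_{V_j}y$ does not change during the phase.

Because $\Delta\le1$, the clock cannot cross the phase without landing in $[6j+2,6j+4]$. That step puts $y$ in $V_j$, and $y$ then stays fixed until the phase ends. So phase $j$ replaces $y$ by exactly $P_{V_j}y$.

Once the steps sum to at least $T=12\cdot2^n$, we have $s\ge6\cdot2^n$. From then on all slabs are inactive and $y=y^*$. Proposition 4.1 gives the claim about $u^{\rm out}$.

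Finally, obtain $Q$ from $Q'$ by adding the constraints $|y_i|\le1$ and $z_l\le F_l(0)+K(6\cdot2^n+1)$. All the iterates satisfy them, so the projections are unchanged. ∎

Proposition 4.3 already shows that it is PSPACE-hard to predict which solution of a linear program the projected gradient method selects.

## 5. An Example in $\mathbb R^3$.

Let $G$ be the polytope of points $(r,v_1,v_2)$ with

$$-0.1\le r\le0.7,\qquad 0\le v_1,v_2\le0.3,\qquad r-3v_1\le0.25,\qquad r-v_1-v_2\le0.4.$$

It lies in the ball of radius $0.9$. Take $S=G$, $C_1=\{r\le0\}$, and $C_2=\{r\ge1\}$, with weights 1 and 81. The solutions form the face $r=0.7$. For $\epsilon=0$ and $r>0$ the MM map is

$$(r,v)\mapsto P_G(\omega(r),v),\qquad\omega(r)=\frac{81r}{1+80r}.\tag{6}$$

The map $\omega$ multiplies the odds $r/(1-r)$ by 81. The table follows two starting points on the $r$-axis.

| Iterate | $\omega(r)$ | Next iterate | $(\omega(r),v)$ minus next iterate |
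|---|---|---|---|
| $(1/10,\,0,\,0)$ | $0.9$ | $(0.7,\,0.15,\,0.15)$ | $0.05\,(1,0,0)+0.15\,(1,-1,-1)$ |
| $(1/82,\,0,\,0)$ | $0.5$ | $(0.475,\,0.075,\,0)$ | $0.025\,(1,-3,0)$ |
| $(0.475,\,0.075,\,0)$ | $513/520$ | $(0.7,\,0.1875,\,0.1125)$ | $\frac{181}{1040}(1,0,0)+0.1125\,(1,-1,-1)$ |

In each row the next iterate lies in $G$, and the last column is a nonnegative combination of the outer normals of constraints active there. This verifies the projections.

The start $r=1/10$ thus leads to a solution with $v_1=0.15$, and the start $r=1/82$ to a solution with $v_1=0.1875$. Dividing the starting odds by any power of 81 leaves the outcome unchanged. Arbitrarily small differences near $C_1$ can therefore decide between outcomes a fixed distance apart.

## 6. Complexity Theory.

### 6.1. Hardness with One Set.

For $k=1$ the weight cancels, and (1) becomes $x_{m+1}=P_SP_{C_1}(x_m)$.

*Proof of hardness in Theorem 1.1(a).* Apply Proposition 4.3 with $\eta=1/3$. Choose an integer $b>2\max_Q|\langle c,u\rangle|$, and put

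$$S=Q\times\{0\},\qquad C_1=\{(u,\xi):\langle c,u\rangle+3b\,\xi\le-b\}.$$

These sets are disjoint. Starting from $(u_0,0)$, the iteration reads $u_{m+1}=P_Q(u_m-t_mc)$ with

$$t_m=\frac{\langle c,u_m\rangle+b}{\|c\|^2+9b^2}.$$

The steps are at most $1/6$ and are bounded away from zero. Hence $u^{\rm out}_\infty$ is within $1/3$ of $\chi$. Shrink the instance by an integer factor $R\ge\max_Q\|u\|$, and take $\alpha=\delta=1/(3R)$. ∎

### 6.2. Hardness with Two Sets.

We now combine $Q$ with the example of Section 5. The iterates will creep through $C_1$ while the computation runs. Its answer changes the small distance by which they overshoot the boundary of $C_1$, and the weights then magnify that distance.

*Proof of Theorem 1.1(c).* Apply Proposition 4.3 with a sufficiently small absolute constant $\eta$. All constants implied by $O(\cdot)$ below are absolute, and in particular independent of $\eta$ and $\varphi$.

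*The instance.* Choose $\vartheta=81^{-l}$, with $l$ a polynomially bounded positive integer, such that

$$1/\vartheta\ge\max\Big\{T,\ \|c\|^2,\ \max_Q\|u\|^2,\ \eta^{-2}\Big\}.$$

Put $J=4l$, $h=\vartheta^4/3=81^{-J}/3$, and $\epsilon=h^2$. Note that $J\vartheta=O(\eta)$.

Let $\kappa=81^2/(81^2-1)$. Choose rationals $b_0$ and $b_1$ within $\vartheta$ of $\sqrt{9-\kappa}$ and $\sqrt{729-\kappa}$, so that $2<b_0<b_1<27$.

Take $S=G\times\vartheta^3Q$, which lies in the unit ball, and write its points as $x=(r,v,\vartheta^3u)$. Define

$$n_1=\big(1,\,0,\,0,\ \tfrac13(b_1-b_0)\vartheta\,e_{\rm out}\big),\qquad n_2=(1,\,0,\,0,\ -\vartheta c),$$

$$C_1=\{x:\langle n_1,x\rangle\le0\},\qquad C_2=\{x:\langle n_2,x\rangle\ge1\},$$

with weights 1 and 81. Let $\sigma$ be a rational within $h^2$ of $81h/\|n_2\|$, and let $M=\vartheta/h$, an integer. The starting point is

$$x_0=(b_0h-M\sigma,\ 0,\ 0,\ \vartheta^3u_0).$$

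It belongs to $S$ because $M\sigma=O(\vartheta)$. The whole instance is computable in polynomial time.

*The MM step.* We have $\|n_i\|=1+O(\vartheta)$. On $S$ we have $\langle n_2,x\rangle=r+O(\vartheta^3)$ and

$$\rho:=\langle n_1,x\rangle=r+(b_1-b_0)\,h\,u^{\rm out}=r+O(h).\tag{7}$$

Put $\hat\rho=\sqrt{\rho_+^2+h^2}$. The weights in (1) are

$$w_1=\frac{1+O(\vartheta)}{\hat\rho},\qquad w_2=\frac{81\,(1+O(\vartheta))}{1-\rho}.$$

The gradient is $\nabla D_\epsilon=\lambda_1n_1-\lambda_2n_2$, where

$$\lambda_1=\frac{\rho_+}{\hat\rho}\,(1+O(\vartheta)),\qquad\lambda_2=\frac{81}{\|n_2\|}\,(1+O(h^2)).$$

In (3) the step is $t=1/(w_1+w_2)$, and the projection acts separately on the two factors of $S$.

*Stage 1: computing.* While $\rho\le0$, we have exactly $w_1=1/h$ and $\lambda_1=0$. Hence $t\lambda_2=\sigma+O(h^2)$. As long as the first block stays in $G$ without projection, $v$ remains zero and $r$ increases by this amount at each step. Since $Mh^2=\vartheta h$, induction gives

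$$r_m=b_0h-(M-m)\sigma+O(\vartheta h)\qquad(0\le m\le M).$$

To close the induction, note that these values lie in $[-0.1,0.25]$, so $(r_m,0,0)\in G$. Moreover, for $m<M$ equation (7) gives $\rho_m\le27h-80h+O(\vartheta h)<0$.

During these $M$ steps the last block obeys $u_{m+1}=P_Q(u_m-t_m'c)$, with

$$t_m'=t\lambda_2/\vartheta^2=27\vartheta^2(1+O(\vartheta)).$$

These steps are below $1/3$, and their sum exceeds $1/\vartheta\ge T$. Proposition 4.3 and (7) yield

$$\rho_M=h\,(b_\chi+O(\eta)).\tag{8}$$

*Stage 2: magnifying.* Whenever $\rho\ge h$, we have $t=O(\rho)$. Substituting the formulas for $w_i$ and $\lambda_i$ gives

$$\rho+t(\lambda_2-\lambda_1)=\frac{81\hat\rho}{1-\rho+81\hat\rho}+O(\vartheta\rho).\tag{9}$$

Suppose also that $\rho\le1/700$ and $v=0$. Then the first block stays in $G$ without projection, so $r$ changes by $t(\lambda_2-\lambda_1)$. By nonexpansiveness the last block of $x$ moves by $O(t)$, which contributes $O(\vartheta\rho)$ to the change in $\rho$. The next value $\rho'$ therefore also has the form of the right side of (9). In particular, $\rho<\rho'<1/6$.

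In terms of the odds $\zeta=\rho/(1-\rho)$, this says

$$\zeta'^{\,2}=81^2\big[\zeta^2+h^2(1+\zeta)^2\big](1+O(\vartheta))=81^2(\zeta^2+h^2)(1+O(\vartheta)).$$

The second equality uses $h\le\zeta\le1$. Since $81^2+\kappa=81^2\kappa$, the quantity $E=\zeta^2+\kappa h^2$ satisfies

$$E'=81^2E\,(1+O(\vartheta)).$$

By (8) and the choice of $b_0$ and $b_1$, we have $E_M=81^{\chi-2J}(1+O(\eta))$. Because $J\vartheta=O(\eta)$, induction gives

$$E_{M+j}=81^{\chi+2j-2J}(1+O(\eta))\qquad(0\le j\le J-1).$$

For $j\le J-2$ this estimate implies $\zeta\le(1+O(\eta))/729$, so the hypothesis $\rho\le1/700$ persists as long as it is needed.

At $j=J-1$ the odds are $1/9+O(\eta)$ if $\chi=1$ and $1/81+O(\eta)$ if $\chi=0$. Thus $(r,v)$ is within $O(\eta)$ of $(1/10,0,0)$ or of $(1/82,0,0)$, respectively.

*Stage 3: selecting.* For $r\ge1/100$, equations (7) and (9) show that the first block follows the map (6) up to an error $O(\vartheta)$. That map is Lipschitz. By the table in Section 5, one or two further steps bring $(r,v)$ within $O(\eta)$ of

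$$(0.7,\,0.15,\,0.15)\quad\text{if }\chi=1,\qquad(0.7,\,0.1875,\,0.1125)\quad\text{if }\chi=0.$$

On $S$ the function $D_\epsilon$ is independent of $v$. It is strictly decreasing in $r$, because $\lambda_2>\lambda_1$. Its minimizers therefore form the product of the face $r=0.7$ of $G$ with a nonempty subset of $\vartheta^3Q$.

Since $\vartheta^3Q$ has diameter $O(\vartheta)$, the current iterate is within $O(\eta)$ of a minimizer. By Proposition 2.1 it is within $O(\eta)$ of $x_\infty$. For small enough $\eta$, the coordinate $v_1$ of $x_\infty$ is thus at most $0.152$ if $\varphi$ is true and at least $0.152+1/30$ if $\varphi$ is false. ∎

To obtain the version with $\epsilon=0$, replace $S$ by $S\times\{0\}$ and $C_i$ by $C_i\times\{h\}$. The new targets are disjoint from the new constraint set, and the unperturbed algorithm produces exactly the same iterates.

### 6.3. Algorithms for One Set.

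It remains to show that no such magnification is available when $k=1$. The tool is a comparison of descent sequences. It adapts an argument from the error analysis of gradient flows, due to Nochetto, Savaré, and Verdi [19]; see also [2, Chapter 4].

**Proposition 6.1.** *Let $x_m$ and $y_m$ be descent sequences for the same $f$, with steps $t_m$ and $\tau_m$ and with $x_0=y_0$. Then*

$$\|x_\infty-y_\infty\|^2\le\sum_m t_m[f(x_m)-f(x_{m+1})]+\sum_m\tau_m[f(y_m)-f(y_{m+1})].$$

*Proof.* Divide the time axis into consecutive intervals of lengths $t_m$. At a fraction $a$ of the way through the $m$th interval, let $X$ equal $x_m$ with probability $1-a$ and $x_{m+1}$ with probability $a$. Define $Y$ independently from the other sequence, with index $j$ and fraction $b$ at the same time.

The function $\mathbb E\|X-Y\|^2$ of time is continuous and piecewise smooth. It starts at zero and tends to $\|x_\infty-y_\infty\|^2$. By (2) its derivative is at most

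$$2[\mathbb Ef(Y)-f(x_{m+1})]+2[\mathbb Ef(X)-f(y_{j+1})],$$

which equals

$$2(1-a)[f(x_m)-f(x_{m+1})]+2(1-b)[f(y_j)-f(y_{j+1})].$$

Integration completes the proof. ∎

*Proof of Theorem 1.1(b) and of membership in (a).* We may assume $\delta\le1$. Let $f(x)=\frac12d(x,C_1)^2$. The majorizer $\frac12\|y-P_{C_1}(x_m)\|^2$ shows that the MM iterates form a descent sequence for $f$ with unit steps.

Let $g$ be the shortest vector in the convex set $S-C_1$. Then $X^*=S\cap(C_1+g)$, and for $x\in S$,

$$d(x,C_1+g)^2\le\|x-P_{C_1}(x)-g\|^2\le\|x-P_{C_1}(x)\|^2-\|g\|^2=2[f(x)-f^*].$$

Hoffman's bound gives $d(x,X^*)\le K\sqrt{f(x)-f^*}$, with $K$ computable in polynomial time. By Proposition 2.1, every descent sequence $y_m$ for $f$ with steps $\tau_m$ then satisfies

$$\|y_\infty-y_m\|\le2K\sqrt{2/\sigma_m},\qquad\sigma_m=\tau_0+\dots+\tau_{m-1}.\tag{10}$$

In particular, $O(K^2/\delta^2)$ MM steps approximate $x_\infty$ within $\delta/4$. The map $P_SP_{C_1}$ is nonexpansive, so rounding errors at worst add up. Polynomially many bits suffice for the iterates and for the step counter. This proves membership in PSPACE.

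For (b), let $N=\lceil64/\delta^2\rceil$. Take $N$ ordinary MM steps, so that $y_m=x_m$ for $m\le N$ and $\tau_m=1$ for $m<N$. Continue with the proximal steps

$$y_{m+1}=\arg\min_{y\in S}\Big\{f(y)+\frac{\|y-y_m\|^2}{2\tau_m}\Big\},\qquad\tau_m=\frac{\sigma_m}N\qquad(m\ge N).$$

These satisfy (2) by strong convexity. Summation by parts and Proposition 2.1 give

$$\sum_m\sigma_m[f(y_m)-f(y_{m+1})]\le\sum_m\tau_m[f(y_{m+1})-f^*]\le2.$$

Also $f(x_N)-f^*\le2/N$. Applying Proposition 6.1 from index $N$ onward, we find

$$\|x_\infty-y_\infty\|^2\le\frac2N+\frac2N\le\frac{\delta^2}{16}.$$

Since $\sigma_m=N(1+1/N)^{m-N}$ for $m\ge N$, the bound (10) falls below $\delta/8$ after $O(N\log(2K/\delta))$ steps. Each step is a nonexpansive map evaluated by convex quadratic programming. Rounding to polynomially many bits keeps the total error below $\delta/2$, which decides the problem. ∎

## 7. Conclusion

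Without uniqueness, the convergence theory of the MM algorithm can be completed to the point of saying that the iterates converge to a solution. Unless P = PSPACE, it cannot go on to say efficiently which one. In particular, the limit is not in general approximated by the minimizer of any secondary criterion that can be optimized over the solution set in polynomial time. The weights inherited from Weiszfeld's algorithm, whose singularities Kuhn [14] studied, separate the two regimes. With one target set they cancel, and only high accuracy is hard. With two they make even a rough prediction hard.

These are worst-case statements. Our instances use growing dimension, exponentially separated scales, and a carefully chosen starting point. We do not know whether the problem with two sets belongs to PSPACE, or what happens when all the sets are balls.
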